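# A SHORT DERIVATION OF THE FINITE SIZE CORRECTION FOR SPECTRA OF SPIKE TRAINS

Claude

*Autonomous unpublished manuscript*

### Abstract

Jarvis and Mitra obtained a finite size correction to the variance of spike train spectral estimates, using a formal Poisson model with a stationary Gaussian rate. This paper gives a shorter derivation. One identity expresses every joint cumulant of the tapered Fourier transforms through trains of only one or two spikes. A close pair acts as a single spike of altered amplitude, and the correction is the result of raising this amplitude to the fourth power. Direct, lag window and multitaper estimators are treated together, with the sample mean subtracted.

The approximation error is bounded for Lipschitz tapers, regular lag windows and a rate covariance with finite absolute second moment. At a fixed non-zero frequency it is of smaller order than the correction as the smoothing width tends to zero. A lag window used with a taper that does not vanish at its ends must also be wide compared with the inverse duration. Finally, for any non-negative random rate and non-negative smoothing weights, the degrees of freedom are shown to be at most twice the expected number of spikes.

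## 1 Introduction

Error bars on a spectrum are usually calculated by counting the independent estimates that have been averaged (Percival and Walden, 1993). For a sparse spike train this count is too generous, because the estimates are all built from the same few spikes. Jarvis and Mitra (2001) calculated the loss for a doubly stochastic Poisson process. They differentiated a cumulant functional in four variables, expanded the result as sums over as many as sixteen indices, and selected the dominant terms. Their approximation was checked numerically.

The shortest established alternative is to sort four spike times according to which of them coincide. This expresses the fourth cumulant as a sum of fifteen reduced cumulants (see Yang and Guan, 2024, equation D.14), and conditioning on the rate gives the same list (Brillinger, 1969). Eight terms survive for a Gaussian rate, and these must then be transformed and collected. Cosmologists obtain the corresponding shot noise terms in this way (Meiksin and White, 1999; Cohn, 2006). Rajala et al. (2020) give related fourth moment calculations for tapered data.

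The derivation given here needs neither expansion. It shares with that of Jarvis and Mitra only the classical generating functional of the model (Daley and Vere-Jones, 2003). The functional is rewritten in terms of single spikes and pairs, and a pair is never expanded into the contributions of its two spikes. Cumulants of all orders can then be read off, and one approximation gives both the mean and the correction to the variance. The rewriting is the cluster representation of the Gauss–Poisson process, due to Newman (1970) and Milne and Westcott (1972); see also Kerscher (2001). It is used here as an algebraic identity, so their positivity conditions are not required.

Sections 2 and 3 describe the model and the estimators, and section 4 states the results. The exact cumulants and the correction are derived in appendices A.1 and A.2. Appendix A.3 adds an error bound for the usual large sample variance, which Jarvis and Mitra take from asymptotic theory. Appendix A.4 proves the limit on the degrees of freedom by a separate argument.

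## 2 Population measures

### 2.1 The model

Spikes are observed at times $t_j$ in $[0,T]$, in each of $N_T$ independent trials. Given a rate function $\Lambda(t)$, they form a Poisson process. The rate is a measurable stationary Gaussian process with mean $\lambda>0$ and covariance $\mu(\tau)$. Writing $\omega=2\pi f$, the spectra of the rate and of the spike train are

$$S_G(f)=\int\mu(\tau)\cos\omega\tau\,d\tau,\qquad S(f)=\lambda+S_G(f).\tag{1}$$

A bound $S_+$ on the spectrum and a correlation time $\tau_c$, both assumed finite, are defined by

$$S_+=\lambda+\int|\mu(\tau)|\,d\tau,\qquad S_+\tau_c^2=\int\tau^2|\mu(\tau)|\,d\tau.\tag{2}$$

### 2.2 Negative rates

A Gaussian rate can be negative. As in the original calculation, the Poisson formulae are applied regardless of sign. Precisely, the expectation of a function of the spike times means

$$E\{F\}=E_\Lambda\Big\{e^{-\int_0^T\Lambda}\sum_{n\ge0}\frac1{n!}\int_{[0,T]^n}F(t_1,\dots,t_n)\prod_j\Lambda(t_j)\,dt_j\Big\}.\tag{3}$$

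This converges absolutely when $F$ grows at most exponentially in $n$, because Jensen's inequality gives $E\,e^{b\int|\Lambda|}\le E\,e^{bT|\Lambda(0)|}<\infty$. For a rate of low variance, the first four moments of the transforms defined below are exponentially close to those obtained with the true rate $\max(\Lambda,0)$.[^1]

## 3 Estimating the spectrum

### 3.1 A common form for the estimators

Each estimator averages over a uniformly bounded family of tapers $h_k$. These vanish outside $[0,T]$ and satisfy $\int|h_k|^2dt=1$. The weights form a finite real measure $\rho$ of total mass one.

* The direct (D) and trial averaged (DT) estimators use one taper.
* The multitaper (MT) estimator uses $K$ orthonormal tapers, each of weight $1/K$.
* The lag window (LW) estimator has a real taper $h_0$ and an even kernel $\mathcal K$. Here $k$ is a frequency, $h_k(t)=h_0(t)e^{2\pi ikt}$ and $\rho(dk)=\mathcal K(k)\,dk$.

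The family is regarded as a vector $h(t)$, with

$$\langle x,y\rangle=\int x_ky_k^*\,\rho(dk),\qquad q(x)=\langle x,x\rangle,\qquad\|x\|^2=\int|x_k|^2\,|\rho|(dk).$$

After subtraction of the sample mean rate, the vector of Fourier transforms from one trial is

$$J=\sum_jg(t_j),\qquad g(t)=h(t)e^{-i\omega t}-\gamma,\qquad\gamma=\frac1T\int_0^Th(t)e^{-i\omega t}dt.\tag{4}$$

The function $g$ is set to zero outside $[0,T]$, and $\int g\,dt=0$. The estimator $I^X(f)$, where $X$ is D, DT, LW or MT, is the trial average of $q(J)$. Its expectation is written $S_X$.

### 3.2 Degrees of freedom

The asymptotic degrees of freedom are $\nu_0=2N_T/\xi$. Two constants of the tapers are needed:

$$\xi=\iint|R_{kl}|^2\rho(dk)\rho(dl),\qquad C_h=T\int_0^Tq(h(t))^2dt,\qquad\text{where }R_{kl}=\int h_kh_l^*\,dt.\tag{5}$$

These are the constants of Jarvis and Mitra. For MT, $\xi=1/K$ and $C_h=TK^{-2}\sum_{k,l}\int|h_k|^2|h_l|^2$. For the other estimators $C_h=T\int|h_0|^4$.

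### 3.3 Smoothing width

An estimator has smoothing width $W\ge1/T$, with constant $a$, if for all $s,t\in[0,T]$ and all square integrable scalar functions $\phi$,

$$\|h(t)\|\le\frac a{\sqrt T},\qquad\|h(s)-h(t)\|\le\frac{aW|s-t|}{\sqrt T},\qquad\Big\|\int h\phi\,dt\Big\|^2\le\frac a{WT}\int|\phi|^2dt.\tag{6}$$

Jumps at the ends of the interval are allowed. The third condition follows from Bessel's inequality for orthonormal tapers and from Parseval's identity for lag windows. A constant $a$ independent of $T$ and $W$ is available in each of these cases:

* Orthonormal tapers of fixed Lipschitz shapes, with $WT$ fixed.
* A taper of fixed Lipschitz shape and $\mathcal K(k)=\mathcal K_0(k/W)/W$, where $\mathcal K_0$ is bounded and has finite absolute second moment.
* Any $K\ge WT$ Slepian tapers with concentrations at least $1/2$.[^2]

## 4 Finite Size Effects

The simplest case is a homogeneous Poisson process with a rectangular taper. Up to an error of the size given in equation 13 below,

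$$var\{I^X(f)\}\simeq\lambda^2\Big[\frac2{\nu_0}+\frac1{N_TT\lambda}\Big].\tag{7}$$

Smoothing reduces only the first term. The general results are stated in this section and proved in appendix A.

### 4.1 Exact result

For a function $P$ of the transforms, with $P(0)=0$, define

$$L[P]=\lambda\int P(g(t))\,dt+\frac12\iint\mu(s-t)\big[P(g(s)+g(t))-P(g(s))-P(g(t))\big]\,ds\,dt.\tag{8}$$

Here $g(t)$ is the transform of a train with one spike, and $g(s)+g(t)$ that of a train with two.

**Result 1.** *In the model of section 2, let $J_1,\dots,J_r$ be transforms of the form 4, or their conjugates, with any bounded tapers and any frequencies. Repetitions are allowed. With $g=(g_1,\dots,g_r)$ in equation 8, their joint cumulant is*

$$cum(J_1,\dots,J_r)=L[z_1\cdots z_r].\tag{9}$$

*For each estimator of section 3.1, at every $f$ and $T$,*

$$S_X=L[q],\qquad N_T\,var\{I^X(f)\}=G+L[q^2],\tag{10}$$

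*where $G=\iint(|M_{kl}|^2+|M'_{kl}|^2)\,\rho(dk)\rho(dl)$, with $M_{kl}=E\{J_kJ_l^*\}$ and $M'_{kl}=E\{J_kJ_l\}$.*

The term $G$ is the variance that Gaussian transforms would give, and $L[q^2]$ is the finite size correction. Equation 9 is the exact formula $K_{lmno}=K^A_{lmno}+K^B_{lmno}$ of Jarvis and Mitra in unexpanded form.[^3]

### 4.2 Reduction in the degrees of freedom

The quantity $\epsilon=W/f+W\tau_c$ is small when the frequency is well above the smoothing width and the spectrum changes little across that width.

**Result 2.** *In the model of section 2, suppose that $f>0$ and that conditions 6 hold. Then $S_X=S(f)+O(\epsilon S_+)$ and*

$$N_T\,var\{I^X(f)\}=\xi S_X^2+\frac{C_h\Phi(f)}T+\mathcal R,\tag{11}$$

*where*

$$\Phi(f)=\lambda+4S_G(f)+2S_G(0)+S_G(2f),\tag{12}$$

$$\mathcal R=O\Big(\frac{\epsilon S_+}T+\frac{(\epsilon^2+\eta)S_+^2}{WT}\Big).\tag{13}$$

*Here $\eta=\tau_c/T$ for a lag window estimator whose taper does not vanish at both ends, and $\eta=0$ otherwise. The implied constants depend only on $a$.*

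Defining $\nu(f)$ by $var\{I^X(f)\}=2S_X^2/\nu(f)$ and dropping $\mathcal R$ gives the formula of Jarvis and Mitra,

$$\frac1{\nu(f)}\simeq\frac1{\nu_0}+\frac{C_h\Phi(f)}{2TN_TS_X^2}.\tag{14}$$

Fix the process, $f$ and $a$. If $\eta=0$ the remainder is $O(W/T)$. It is therefore negligible beside the correction as $W\to0$, whether or not $\nu_0$ grows. If $\eta\ne0$ the same is true provided $WT\to\infty$. Appendix A.3 shows that this proviso cannot in general be removed.

Jarvis and Mitra write $\Phi$ using the expected estimates at $f$, $2f$, zero and infinite frequency, in place of $S(f)$, $S(2f)$, $S(0)$ and $\lambda$. This changes $\Phi$ by $O(\epsilon S_+)$, so Result 2 covers their form too. The value at zero must be read as the smoothed spectrum, that is, the expected estimate when the true mean rate is subtracted. With the sample mean the periodogram vanishes at zero, and using that value would contradict equation 7.

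### 4.3 The limit on smoothing

Equation 14 suggests that the number of spikes limits the degrees of freedom. This conclusion needs no approximation, and the rate need not be Gaussian or stationary.

**Result 3.** *Let the trials be independent copies of a doubly stochastic Poisson process with a non-negative rate, and let the expected total number of spikes be $N_s$, with $0<N_s<\infty$. Suppose that $\rho\ge0$ and that $I^X(f)$ has finite variance. Then*

$$var\{I^X(f)\}\ge S_X^2/N_s,\qquad\text{that is,}\qquad\nu(f)\le2N_s.\tag{15}$$

## 5 Example

Consider the periodogram of a homogeneous Poisson process at a non-zero multiple of $1/T$. Then $\mu=0$ and $g(t)=e^{-i\omega t}/\sqrt T$, so that $M=\lambda$, $M'=0$ and $L[q^2]=\lambda/T$. Equation 10 shows that equation 7 is exact in this case, and $1/\nu=1/\nu_0+1/(2N_s)$. With four spikes expected per trial, one fifth of the degrees of freedom are lost.

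## 6 Summary

Within the Gaussian rate model, the mean of a spectral estimate is $L[q]$ and the correction to its variance is $L[q^2]$. Both involve only single spikes and pairs. Under the conditions of Result 2, both are evaluated by treating a pair at lag $\tau$ as one spike of amplitude $1+e^{-i\omega\tau}$. Table 1 collects the calculation.

| Quantity | Pair less two single spikes, halved | Integrated against $\mu$, plus $\lambda$ |
|---|---|---|
| $L[q]$ | $\cos\omega\tau$ | $S(f)$ |
| $L[q^2]$ | $2+4\cos\omega\tau+\cos2\omega\tau$ | $\Phi(f)$ |

Table 1: Origin of the spectrum and of the correction, with the taper factors omitted.

## A Derivation of Finite Size Correction

### A.1 Single spikes and pairs

Let $u(t)=\theta\cdot g(t)$ with $\theta\in\mathbb C^r$. Summing the series in equation 3 and then taking the Gaussian average gives

$$E\{e^{\theta\cdot J}\}=E_\Lambda\big\{e^{\int\Lambda(e^u-1)}\big\}=\exp\Big[\lambda\int(e^{u(t)}-1)\,dt+\frac12\iint\mu(s-t)(e^{u(s)}-1)(e^{u(t)}-1)\,ds\,dt\Big].$$

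Since $(e^x-1)(e^y-1)=(e^{x+y}-1)-(e^x-1)-(e^y-1)$, this says that

$$\log E\{e^{\theta\cdot J}\}=L[e^{\theta\cdot z}-1].\tag{16}$$

The operation $L$ is linear, so the coefficient of $\theta_1\cdots\theta_r$ is equation 9.

The transforms have zero mean because $\int g=0$. A fourth moment is therefore the fourth cumulant plus the three products of covariances, which gives

$$cov\{|J_k|^2,|J_l|^2\}=|M_{kl}|^2+|M'_{kl}|^2+L\big[|z_k|^2|z_l|^2\big].$$

Also $E|J_k|^2=L[|z_k|^2]$. Averaging over $k$, $l$ and the independent trials gives equation 10. This proves Result 1.

### A.2 A pair acts as one spike

Result 2 is unchanged by a change of time unit, so take $T=1$ and $W\ge1$. Integration by parts and conditions 6 give

$$\Big\|\int_Uh(t)e^{-i\omega t}dt\Big\|=O(W/f)\quad\text{for every interval }U\subset[0,1].\tag{17}$$

In particular $\|\gamma\|=O(W/f)$. Now write

$$g(t+\tau)=e^{-i\omega\tau}g(t)+e_\tau(t),\qquad\delta_\tau=W(|\tau|+1/f).\tag{18}$$

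When $t$ and $t+\tau$ both lie in $[0,1]$, conditions 6 give $\|e_\tau(t)\|=O(\delta_\tau)$. Exactly one of them does so on an edge set of length at most $2|\tau|$, where $\|e_\tau\|=O(1)$. Elsewhere $e_\tau=0$. Hence $\int\|e_\tau\|dt=O(\delta_\tau)$. By equation 2 and the Cauchy–Schwarz inequality, $\int|\mu(\tau)|\delta_\tau\,d\tau\le\epsilon S_+$.

Put $P=q^p$, with $p=1$ or $2$, and $s=t+\tau$ in equation 8. Since $P$ is Lipschitz on bounded sets, dropping $e_\tau$, and then $\gamma$, costs $O(\epsilon S_+)$. Since $P(cz)=|c|^{2p}P(z)$, what remains is

$$L[q^p]=\Big\{\lambda+\int\mu(\tau)\Big[\tfrac12|1+e^{-i\omega\tau}|^{2p}-1\Big]d\tau\Big\}\int q(h)^p\,dt+O(\epsilon S_+).$$

The square bracket is $\cos\omega\tau$ for $p=1$. For $p=2$ it is

$$2(1+\cos\omega\tau)^2-1=2+4\cos\omega\tau+\cos2\omega\tau.$$

Therefore

$$S_X=S(f)+O(\epsilon S_+),\qquad L[q^2]=C_h\Phi(f)+O(\epsilon S_+).\tag{19}$$

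This is the finite size correction.

For the alternative form of $\Phi$ in section 4.2, the first relation applies at both $f$ and $2f$. The smoothed spectrum at zero is $\lambda+\iint\mu(\tau)\langle h(t),h(t+\tau)\rangle\,dt\,d\tau$. This equals $S(0)+O(\epsilon S_+)$, because $\int\|h(t+\tau)-h(t)\|dt=O(W|\tau|)$. Finally $L[q]\to\lambda$ as $f\to\infty$, by equation 17 and the Riemann–Lebesgue lemma.

### A.3 Accuracy of the asymptotic variance

To complete Result 2 it remains to make the standard approximation $G\simeq\xi S_X^2$ precise:

$$G=\xi S_X^2+O\big((\epsilon^2+\eta)S_+^2/W\big).\tag{20}$$

Only second moments are involved. Bessel's inequality is put to a similar use by Mastrilli (2025).

Write $S=S(f)$. Let $x\otimes y$ be the array $x_ky_l$, and measure arrays in $L^2(|\rho|\times|\rho|)$. The third of conditions 6 gives $\xi=O(1/W)$. That condition also holds for $g$, since subtracting the mean of $\phi$ reduces $\int|\phi|^2$. Apply it to each component of $e_\tau$ off the edge set, and use the triangle inequality on the edge set. For any shift $s$ this gives

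$$\Big\|\int g(t+s)\otimes e_\tau(t)\,dt\Big\|=O(\delta_\tau/\sqrt W+|\tau|)=O(\delta_\tau/\sqrt W),\tag{21}$$

and likewise with $e_\tau^*$. By equation 9,

$$M=\lambda\int g\otimes g^*dt+\iint\mu(\tau)\,g(t)\otimes g(t+\tau)^*\,dt\,d\tau,\tag{22}$$

and $M'$ is the same without conjugates. Equations 18 and 21 therefore give $M=S\int g\otimes g^*$ and $M'=S\int g\otimes g$, with errors $O(\epsilon S_+/\sqrt W)$.

The first integral is $R-\gamma\otimes\gamma^*$. Here $\|\gamma\|^2=O(\epsilon/\sqrt W)$, on bounding one factor by equation 17 and the other by conditions 6. For the second integral take $\tau=1/(4f)$ in equation 18. Then

$$2\int g\otimes g\,dt=\int\big[e_\tau(t)\otimes g(t+\tau)-i\,g(t)\otimes e_\tau(t)\big]dt,$$

which is $O(\epsilon/\sqrt W)$ by equation 21. Thus $M-SR$ and $M'$ are both $O(\epsilon S_+/\sqrt W)$. Expanding $G$ about $M=SR$, and $\xi S_X^2$ about $S_X=S$, yields

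$$G-\xi S_X^2=2SB+O(\epsilon^2S_+^2/W),\qquad B=\iint M_{kl}R_{kl}^*\,\rho(dk)\rho(dl)-\xi S_X.\tag{23}$$

For orthonormal tapers $R_{kl}=\delta_{kl}$, so $B=0$. This proves equation 20 for D, DT and MT.

**Lag windows.** Introduce the Hermitian form

$$\beta(x,y)=\int\langle x,h(s)\rangle\langle h(s),y\rangle\,ds-\xi\langle x,y\rangle.$$

The dual of the third of conditions 6 gives $|\beta(x,y)|=O(\|x\|\|y\|/W)$. Equation 5 gives $\int\beta(h,h)\,dt=0$. Since $\mathcal K$ is even, $\beta(h(s),h(t))$ is real. By equation 22,

$$B=\lambda r(0)+\int\mu(\tau)r(\tau)\,d\tau,\qquad r(\tau)=\int\beta(g(t),g(t+\tau))\,dt.$$

Each term of $r$ that contains $\gamma$ pairs two integrals of the kind in equation 17, and so is $O(\epsilon^2/W)$. With $\Delta=h(t+\tau)-h(t)$, the last two properties of $\beta$ then give

$$r(\tau)=-\tfrac12e^{i\omega\tau}\int\beta(\Delta,\Delta)\,dt+O(\epsilon^2/W).\tag{24}$$

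Now $\int\|\Delta\|^2dt=O(W^2\tau^2+|\tau|)$. The term $|\tau|$ is absent if the taper vanishes at both ends, since $h$ is then Lipschitz on the whole line. Hence $B=O((\epsilon^2+\eta)S_+/W)$, which proves equation 20. Equations 10, 19 and 20 together prove Result 2.

**The edge term is real.** Take a rectangular taper and a Gaussian kernel, with $WT$ fixed. Then $\langle h(s),h(t)\rangle=w(s-t)$ for a Gaussian function $w$, and

$$\int\beta(\Delta,\Delta)\,dt=2\beta_0|\tau|+O(\tau^2),\qquad\beta_0=\int_0^1(2t-1)w(t)^2dt<0.$$

In the original units, equations 19, 23 and 24 give $\mathcal R=-2\beta_0ST^{-1}\int|\tau|\mu(\tau)\cos\omega\tau\,d\tau+O(T^{-2})$. This is in general of the same order as the correction.

### A.4 The limit on smoothing

The argument is that of the Cramér–Rao inequality, applied to the overall scale of the rate. Consider one trial with $n$ spikes, and put $I=q(J)$ and $A=\int_0^T\Lambda$. Given $\Lambda$ and $n$, the unordered spike times are independent and identically distributed. Hence

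$$E\{I\mid\Lambda,n\}=\alpha n+\alpha'n(n-1),$$

where $\alpha$ is the conditional mean of $\|g(t_1)\|^2$ and $\alpha'$ is the squared norm of the conditional mean of $g(t_1)$. Both are non-negative and depend only on $\Lambda$. Given $\Lambda$, the count $n$ is Poisson with mean $A$, so

$$E\{I(n-A)\mid\Lambda\}=\alpha A+2\alpha'A^2\ \ge\ \alpha A+\alpha'A^2=E\{I\mid\Lambda\}.$$

The variable $n-A$ has mean zero and variance $E\{n\}$. The Cauchy–Schwarz inequality now gives $S_X^2\le var\{I\}\,E\{n\}$. Averaging over trials proves Result 3.

[^1]: Let $\sigma^2=\mu(0)\le\lambda^2$. Given the rate, such a moment is a sum of products of at most four integrals of $\Lambda$ against bounded functions. The negative part of $\Lambda(t)$ has fourth moment at most $\frac32\sigma^4e^{-\lambda^2/2\sigma^2}$. By Hölder's inequality, removing it changes the moment by $O(\sigma e^{-\lambda^2/8\sigma^2})$, with a constant depending on $\lambda$, $T$ and the tapers.

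[^2]: If $c_k$ are the concentrations, Mercer's expansion is $\sum_kc_kh_k(s)h_k(t)=\int_{-W}^We^{2\pi iu(s-t)}du$. It gives $\|h(t)\|^2\le4W/K$ and $\|h(s)-h(t)\|^2\le(4W/K)(2\pi W|s-t|)^2$, so $a=4\pi$ suffices.

[^3]: Each $g_k$ is a tapered exponential less a constant. The binomial theorem turns the single integral in equation 8 into $K^B$. The multinomial theorem turns the double integral into $K^A$, and the two subtracted terms are the excluded index values. With $H_p$ the Fourier transform of $h^p$, the individual integrals are $\iint\mu(s-t)h(s)^ph(t)^re^{-2\pi i(xs+yt)}ds\,dt=\int S_G(u)H_p(x-u)H_r^*(-y-u)\,du$. Their preprint prints the opposite sign for $y$. These expansions are not used in the proof.
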